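# Optimal Leader Selection in Noisy Preferential Attachment Networks: Persistence and Two Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the placement of $k$ leaders in a noisy consensus network on the $n$-node Barabási–Albert graph, with a fixed number $m\ge2$ of unit-weight edges per new node. Performance is measured by coherence, the total steady-state variance. Fix $\varepsilon>0$. For $k\le n^{1/5-\varepsilon}$, with probability tending to one, the $k$ nodes of highest degree form the unique optimal leader set. This holds for noise-free leaders and for noise-corrupted leaders with a common fixed gain. For fixed $k$, the optimal set almost surely stops changing as the network grows. For noise-free leaders we locate two thresholds, almost surely for large $n$. When $n^{1/5+\varepsilon}\le k\le n^{1/3-\varepsilon}$, the $k$ nodes of highest degree are not optimal, but every optimal set contains all but $o(k)$ of them. When $n^{1/3+\varepsilon}\le k\le n^{1-\varepsilon}$, every optimal set contains only $o(k)$ of them. Finally, $\Theta(n^{1/3})$ noise-free leaders are necessary and sufficient to match the coherence of the leader-free network.

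## I. Introduction

In a leader-follower consensus network, a few nodes know a reference value and the others track it by averaging with their neighbors. When the nodes are disturbed by noise, the tracking error depends on which nodes lead. Finding the best $k$ noise-free leaders is NP-hard [7], [8], and exact solutions are known mainly for highly structured graphs.

Patterson, Yi, and Zhang [1] used resistance distance to obtain such solutions for cycles, paths, and two leaders in perfect trees. They found that the best two leaders of a sufficiently tall perfect tree do not depend on its height, and they proposed a way to add nodes without displacing these leaders. They also compared the optimal coherence with that of a network without leaders.

Their work suggests three questions about a network that grows without a designer. Which leaders are optimal? Do they remain optimal? How many are needed before leaders reduce the disorder of the network?

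We answer these questions for the Barabási–Albert model [18] with $m\ge2$ unit-weight edges per new node. Call a set of $k$ nodes of highest degree a *hub set*. For noise-free leaders and any fixed $\varepsilon>0$, the following statements hold with probability tending to one.

| Number of leaders | Optimal leader sets |
|---|---|
| $k\le n^{1/5-\varepsilon}$ | The hub set is the unique optimum (Theorem 8). |
| $n^{1/5+\varepsilon}\le k\le n^{1/3-\varepsilon}$ | No hub set is optimal, but every optimum differs from a hub set in $o(k)$ nodes (Theorem 9). |
| $n^{1/3+\varepsilon}\le k\le n^{1-\varepsilon}$ | Every optimum shares only $o(k)$ nodes with a hub set (Theorem 10). |

The first row also holds for noise-corrupted leaders with a common fixed gain, and for the convergence rate. For fixed $k$, one leader set is almost surely optimal at all large sizes (Theorem 12). The optimal noise-free coherence crosses the leader-free coherence at $k=\Theta(n^{1/3})$ (Theorem 11). These are results about exact optimizers: for $k=o(n)$, the two coherences agree to leading order.

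The exponents have a simple explanation. The $k$th largest degree is of order $\Delta=\sqrt{n/k}$, and consecutive degrees there differ by about $\Delta/k$. We show that the effective conductance of a hub is a common multiple of its degree, plus a fluctuation of order $\sqrt\Delta$. The fluctuation overtakes the spacing at $k=n^{1/5}$.

The $k$th hub lowers the variance of the slowest mode by about $\Delta/k$. Every leader also removes a bounded amount of local variance, and some nodes of much lower degree remove more than the hubs do. This local effect takes over when $\Delta/k$ falls below one, at $k=n^{1/3}$.

The noise-free problem was posed in [2] and the noise-corrupted problem in [3]. Approximation algorithms appear in [4], [7]–[9], and exact results for special graphs in [1], [5], [6]. In pinning control, choosing hubs in scale-free networks is a standard heuristic [10], and low-degree nodes have been observed to do better for large budgets [11]. The grounded eigenvalue of Erdős–Rényi and random regular graphs is estimated in [12].

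Resistance distance is approximately a sum of inverse degrees in well-connected graphs of large minimum degree [13]. That result does not apply here, since most nodes have bounded degree. Persistence is known for the node of highest degree [14], [15] and for several centralities in random trees [16], [17]. To our knowledge, neither exact optimal leader sets nor their persistence had been established for preferential attachment graphs with cycles.

Our proofs use the representation of Bollobás and Riordan [19] and the expansion argument of Mihail, Papadimitriou, and Saberi [20]. As in [21], we separate the short-time returns of a random walk from its behavior after mixing. The main new step is to express the electrical parameters of all hubs as sums over random samples from one common population of edges, with an error smaller than the sampling noise.

Section II defines the model. Section III develops the resistance estimates, and Section IV applies them to leader selection. Section V makes the comparison with leader-free networks, Section VI treats persistence, and Section VII concludes. The longer probabilistic proofs are in the appendices.

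## II. System Model and Problem Formulation

### A. Network Model

Fix $m\ge2$. We use the formulation in [19]. Edges $j=1,2,\dots$ arrive in order, and the *tail* of edge $j$ is node $\lceil j/m\rceil$. Its *head* is chosen among nodes $1,\dots,\lceil j/m\rceil$ with probability proportional to current degree, where the tail end of edge $j$ is already counted. The first $mn$ edges form the graph $G_n$.

Every edge has weight one, and parallel edges add. Let $L$ be the Laplacian of $G_n$, to which loops do not contribute. We write $d_v=L(v,v)$ for the degree and $\operatorname{vol}(S)=\sum_{v\in S}d_v$. Sums over neighbors $z\sim v$ count multiplicity. The matrix $L_{-S}$ is obtained by deleting the rows and columns indexed by $S$.

### B. Noise-Free Leader Dynamics

The leaders $S$ hold the reference value $0$. The followers obey $\dot x=-L_{-S}x+\nu$, where $\nu$ is standard white noise. The coherence is [1], [2]
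$$R_{NF}(S)=\tfrac12\operatorname{tr}L_{-S}^{-1}=\tfrac12\sum_v r(v,S),$$
where $r(v,S)$ is the resistance distance from $v$ to $S$. We write $F=2R_{NF}$. The convergence rate $\lambda(S)$ is the smallest eigenvalue of $L_{-S}$.

### C. Noise-Corrupted Leader Dynamics

Here $\dot x=-(L+\kappa D_S)x+\nu$, where $D_S$ is the diagonal indicator matrix of $S$ and $\kappa>0$ is a fixed gain. The coherence is [1], [3]
$$R_{NC}(S)=\tfrac12\operatorname{tr}(L+\kappa D_S)^{-1}=\tfrac12\sum_v\bar r(v,\bar s).$$
The distance $\bar r$ is measured after joining each leader to a new node $\bar s$ by an edge of weight $\kappa$.

The three selection problems are to minimize $R_{NF}$, minimize $R_{NC}$, or maximize $\lambda$, over sets of size $k$.

## III. Resistance Distance in Preferential Attachment Networks

### A. Node Weights and Expansion

Let $Y_1<Y_2<\cdots$ be a rate-one Poisson process, with $Y_0=0$. Set
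$$W_v=\sqrt{Y_{mv}},\qquad \phi_v=W_v-W_{v-1},\qquad \chi_v=Y_{mv}-Y_{m(v-1)}.$$
The $\chi_v$ are independent Gamma$(m)$ variables.

Given $Y$, choose independently for each edge $j$ a uniform point of $(0,\sqrt{Y_j})$. Let its head be the node $v$ whose interval $(W_{v-1},W_v]$ contains that point. This construction has the law of the process $(G_n)$. It is the representation in [19], with uniform order statistics written as $Y_j/Y_{mn+1}$. In particular, edge $j$ chooses an earlier node $v$ with probability $\phi_v/\sqrt{Y_j}$.

Let $\phi_{(k)}$ be the $k$th largest weight in the infinite sequence, and let $S_k^\circ$ be the set of nodes with the $k$ largest weights. Neither depends on $n$.

**Conventions.** We fix $\varepsilon>0$, which we may assume is small. *Eventually* means almost surely for all large $n$. Constants in $O,\Theta,\lesssim,\asymp$ may depend on $m,\varepsilon,\kappa$ and $Y$, but not on $n$, $k$, or the nodes involved. The notation $\tilde O$ also hides powers of $\log n$.

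Except in Lemmas 1(a)–(c) and 2, probabilities are conditional on $Y$. Our uses of Bernstein's inequality and the bounded differences inequality [22] have failure probability $n^{-\omega(1)}$. By the Borel–Cantelli lemma, polynomially many such bounds eventually hold together.

**Lemma 1.**

(a) Almost surely the weights are distinct, $\phi_v\sim\chi_v/(2\sqrt{mv})$, $\phi_v=O(v^{-1/2}\log(v+1))$, and $\phi_{(k)}\sim C_mk^{-1/2}$ for a constant $C_m>0$.

(b) Almost surely, for all large $k$, every interval of length $k^{-3/2+\varepsilon}$ inside $[\phi_{(k)}/2,\,2\phi_{(k)}]$ contains at least $k^{\varepsilon/2}$ of $\phi_k,\dots,\phi_{2k}$.

(c) For deterministic $k=k(n)\le n^{1/5-\varepsilon}$, with probability tending to one,
$$\phi_{(k)}\ge(1+\delta)\phi_{(k+1)},\qquad\text{where }\delta=n^{-1/5+\varepsilon/2}.\tag{1}$$

(d) Eventually $d_v=O(\phi_v\sqrt n+\log^2n)$ for all $v$. For all $k\le2n^{1-\varepsilon}$, the $k$th largest degree is $\Theta(\sqrt{n/k})$, and a hub set of size $k$ has volume $\Theta(\sqrt{nk})$.

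**Lemma 2.** There is $\gamma=\gamma(m)>0$ such that eventually $G_n$ is connected and
$$g^{\mathsf T}Lg\ge\gamma\sum_v d_v\,g(v)^2\qquad\text{for all }g\perp\mathbf 1.\tag{2}$$

These lemmas are proved in Appendices A and B. All remaining estimates in this section hold eventually.

Let $\Gamma=L^+$, and define
$$c_v=\frac1{\Gamma(v,v)},\qquad \rho_v=\frac{\Gamma^2(v,v)}{\Gamma(v,v)}.$$
We call $c_v$ the *effective conductance* of $v$. It determines the total resistance distance to $v$, since $\sum_u r(u,v)=\operatorname{tr}\Gamma+n/c_v$.

Inequality (2) gives $\lambda_2(L)\ge\gamma$ and $\Gamma(v,v)\le1/(\gamma d_v)$. Cauchy–Schwarz gives $\Gamma(v,v)\,d_v\ge(1-1/n)^2$. Hence
$$c_v\asymp d_v=O(\sqrt n),\qquad 0\le\rho_v\le1/\gamma.$$

### B. The Cost of Removing a Leader

Consider the continuous-time random walk with transition matrix $p_t=e^{-tL}$, and let $\tau_B$ be its hitting time of $B$. Put $T=\log^2n$. Since $|p_t(x,y)-1/n|\le e^{-\gamma t}$, we have $p_t(x,y)\le2/n$ for $t\ge T$.

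For $u\in B$, let $h(z)$ be the probability that the walk from $z$ first meets $B$ at $u$. Let $\mu=\mu_B(u)$ be the average of $h$ over all nodes. For $|B|\ge2$, block inversion gives
$$t_B(u):=F(B\setminus\{u\})-F(B)=\frac{\|h\|^2}{h^{\mathsf T}Lh}.\tag{3}$$
Exchanging $u\in S$ for $v\notin S$ therefore lowers $F$ by $t_B(v)-t_B(u)$, where $B=S\cup\{v\}$.

**Lemma 3.**

(a) Put $F_2(S)=F(S)-1/\lambda(S)$ and $F_2(\emptyset)=\operatorname{tr}\Gamma$. Adding one node to $S$ lowers $F_2$ by an amount in $[0,1/\gamma]$.

(b) If $1\le|B|\le2n^{1-\varepsilon}$, then $1/\lambda(B)\asymp n/\operatorname{vol}(B)$ and $\mu_B(u)\lesssim d_u/\operatorname{vol}(B)$.

(c) If $|B|\ge 2$, then $(1-\mu)^2c_u\le h^{\mathsf T}Lh\le d_u$, and
$$\frac{\max(1,n\mu^2)}{d_u}\le t_B(u)\le\frac{n\mu^2}{(1-\mu)^2c_u}+\frac1\gamma .$$

*Proof.* (a) The quantity $F_2(S)$ sums the reciprocals of all eigenvalues of $L_{-S}$ except the smallest. The claim follows from interlacing, which also shows that the second eigenvalue is at least $\gamma$.

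(b) The all-ones test vector gives $\lambda(B)\le\operatorname{vol}(B)/(n-|B|)$.

Let $g(z)=\mathbf E_z\tau_B$, with average $\bar g$. Outside $B$ we have $g=L_{-B}^{-1}\mathbf 1$, so $g^{\mathsf T}Lg=n\bar g$. Applying (2) to $g-\bar g$ gives $\gamma\operatorname{vol}(B)\bar g^2\le n\bar g$. By the Markov property at time $T$,
$$1/\lambda(B)\le\max g\le T+2\bar g\lesssim n/\operatorname{vol}(B).$$
The bound on $\mu$ follows from $n\mu_B(u)=1+\sum_{z\sim u}g(z)$.

(c) The function $h$ minimizes energy among functions with its values on $B$, so its energy is at most $d_u$. Cauchy–Schwarz applied to $1-\mu=e_u^{\mathsf T}\Gamma Lh$ gives the lower bound. Now use (3), $h(u)=1$, and
$$n\mu^2\le\|h\|^2\le n\mu^2+h^{\mathsf T}Lh/\gamma.\qquad\blacksquare$$

### C. Useful Results on Hubs

We first express $c_s$ and $\rho_s$ through short random walks.

**Lemma 4.** For all nodes $z,s$ and all $\theta\in[T,2T]$,
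$$\int_0^\theta p_t(z,s)\,dt=\Gamma(z,s)+\tilde O(1/n),\qquad\int_0^\theta t\,p_t(z,s)\,dt=\Gamma^2(z,s)+\tilde O(1/n),\tag{4}$$
$$\Gamma(z,s)=\Gamma(s,s)\,\mathbf P_z(\tau_s\le T)+\tilde O(1/n),\tag{5}$$
$$c_s=\sum_{z\sim s}\mathbf P_z(\tau_s>T)+\tilde O(1),\qquad c_s\rho_s=\sum_{z\sim s}\mathbf E_z[\tau_s;\,\tau_s\le T]+\tilde O(1).\tag{6}$$

*Proof.* The entries of $\Gamma$ and $\Gamma^2$ are the integrals over $[0,\infty)$ of $p_t-1/n$ and $t(p_t-1/n)$. This gives (4).

Counting jumps into $s$ gives $\mathbf P_z(T<\tau_s\le2T)\le2Td_s/n$. Take $\theta=2T$ in (4) and apply the strong Markov property at $\tau_s$. Since $\Gamma(s,s)\lesssim1/d_s$, the event $T<\tau_s\le2T$ contributes $\tilde O(1/n)$. We obtain (5), and also
$$\Gamma^2(z,s)=\Gamma^2(s,s)\,\mathbf P_z(\tau_s\le T)+\Gamma(s,s)\,\mathbf E_z[\tau_s;\,\tau_s\le T]+\tilde O(1/n).$$
Substitute these into $(L\Gamma)(s,s)=1-1/n$ and $(L\Gamma^2)(s,s)=\Gamma(s,s)$, and multiply by $c_s$. Since $d_s^2=O(n)$, this yields (6). $\blacksquare$

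Fix an exponent $\beta\in[2/5,1)$, and set
$$N=\lceil n^\beta\rceil,\quad\eta=(N/n)^{1/3},\quad H=\{1,\dots,N\},\quad H^+=\{s\in H:\phi_s\ge N^{-1/2}\}.$$
By Lemma 1, every node of degree at least $\sqrt{n/N}\log^3n$ lies in $H^+$.

An *entry* is an edge with tail outside $H$ and head in $H$. By Bernstein's inequality there are $\sigma\asymp\sqrt{nN}$ entries. Let $\mathcal F$ record the whole graph except the heads of the entries. Given $\mathcal F$, these heads are independent, and each equals $s$ with probability $\phi_s/W_N$.

The set $I_s$ of entries with head $s$ is thus a random sample from a population common to all nodes of $H$. Its expected size is
$$w_s=\sigma\phi_s/W_N\asymp\phi_s\sqrt n.$$

For an entry $e$, start the walk at its tail $z_e$. Let $\mathcal A_e$ be the event that the walk first reaches $H$ through $e$ itself, and does so by time $T$. Define
$$\xi_e=1-\mathbf P(\mathcal A_e),\qquad\zeta_e=\mathbf E[\tau_H;\,\mathcal A_e].$$
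These numbers are determined by $\mathcal F$. Let $\bar\xi$ and $\bar\zeta$ be their averages over all entries, and put $\bar\rho=\bar\zeta/\bar\xi$.

**Proposition 5.**

(a) For every $s\in H^+$, up to errors $\tilde O(\eta w_s)$,
$$d_s=|I_s|,\qquad c_s=\sum_{e\in I_s}\xi_e,\qquad c_s\rho_s=\sum_{e\in I_s}\zeta_e.$$

(b) For every $s\in H^+$,
$$\sum_{s'\in H^+\setminus\{s\}}\big(|\Gamma(s,s')|+|\Gamma^2(s,s')|\big)\,c_{s'}=\tilde O(\eta).$$

(c) The average $\bar\xi$ is bounded below by a positive constant. So are the variances of $\xi_e$ and of $\zeta_e-\bar\rho\,\xi_e$ for a uniformly chosen entry $e$.

The proof is in Appendix C. With Bernstein's inequality, it shows that for $s\in H^+$,
$$\frac{d_s}{w_s}-1,\quad\frac{c_s}{\bar\xi w_s}-1,\quad\rho_s-\bar\rho\qquad\text{are all }\tilde O(\eta+w_s^{-1/2}).\tag{7}$$
The inequalities in (c) depend only on $\mathcal F$, so we may assume them when we condition on $\mathcal F$.

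**Lemma 6.** Let $B\subseteq H^+$ with $|B|\ge2$. There is $\Lambda\asymp\operatorname{vol}(B)$ such that, for every $u\in B$,
$$t_B(u)=\frac n{\Lambda-b_u}-\frac n\Lambda+\ell_u .$$
Here $b_u=c_u(1+\tilde O(\eta))<\Lambda$ and $0\le\ell_u\le1/\gamma$. Moreover,
$$\ell_u=\rho_u+\tilde O(\eta)+O(d_u/\operatorname{vol}(B)).$$

*Proof.* By Proposition 5(b), $\Gamma_{BB}\operatorname{diag}(c_s)$ differs from the identity by a matrix with absolute row sums $\tilde O(\eta)$. So $M=\Gamma_{BB}^{-1}$ exists, and
$$M_{ss}=c_s(1+\tilde O(\eta)),\qquad\sum_{s'\ne s}|M_{ss'}|=\tilde O(\eta)c_s.$$
Put $a=M\mathbf 1$, $\Lambda=\mathbf 1^{\mathsf T}a$, and $b_u=a_u^2/M_{uu}$. Both $a_u$ and $b_u$ equal $c_u(1+\tilde O(\eta))$.

Set $\mu=a_u/\Lambda$ and $y=Me_u-\mu a$, extended by zero outside $B$. Then $y\perp\mathbf 1$. The function $\mu\mathbf 1+\Gamma y$ is harmonic outside $B$ and equals $e_u$ on $B$, so it is $h$. Thus
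$$h^{\mathsf T}Lh=y^{\mathsf T}\Gamma y=y_u=M_{uu}(1-b_u/\Lambda)>0,\qquad\|h\|^2=n\mu^2+y^{\mathsf T}\Gamma^2y.$$
By (3), the formula holds with $\ell_u=y^{\mathsf T}\Gamma^2y/y^{\mathsf T}\Gamma y\in[0,1/\gamma]$.

Next use $2|y_sy_{s'}|\le y_s^2c_{s'}/c_s+y_{s'}^2c_s/c_{s'}$ and Proposition 5(b). The off-diagonal parts of both quadratic forms are then $\tilde O(\eta)\sum_sy_s^2/c_s$. So, up to $\tilde O(\eta)$, $\ell_u$ is the average of the $\rho_s$ with weights $y_s^2/c_s$.

If $\mu\le1/2$, the weight of $u$ is $\Theta(c_u)$. The other weights total at most
$$2\sum_{s\ne u}M_{su}^2/c_s+2\mu^2\sum_sa_s^2/c_s=\big(\tilde O(\eta)+O(\mu)\big)c_u .$$
This proves the last estimate, which is trivial if $\mu>1/2$. $\blacksquare$

## IV. Leader Selection Analysis

Write $\Delta=\sqrt{n/k}$, so that $n=k\Delta^2$. Until Section IV-C we take $\beta=2/5$, and hence $\eta\asymp n^{-1/5}$. We begin by showing that an optimal set can depart from $S_k^\circ$ only at near-ties.

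**Lemma 7.** Eventually the following holds for all $k\le n^{1/3-\varepsilon}$. Let $S$ minimize $R_{NF}$ or maximize $\lambda$ among sets of size $k$. Then every node of $S$ has degree $\gtrsim\Delta$. Moreover, for all $u\in S\setminus S_k^\circ$ and $v\in S_k^\circ\setminus S$,
$$\phi_v/\phi_u-1=\tilde O\big(n^{-1/5}+\Delta^{-1/2}+k/\Delta\big).\tag{8}$$

*Proof.* Note that $\Delta/k\ge n^{3\varepsilon/2}$. By Lemma 3(a), for either objective, no exchange lowers $F(S)$ by more than $1/\gamma$. Comparing $S$ with a hub set through Lemma 3(a),(b) gives $1/\lambda(S)\lesssim\Delta+k$. Therefore $\operatorname{vol}(S)\asymp k\Delta$.

Let $S'$ be a hub set of size $Ck$, where $C$ is a large constant. By Lemmas 1(d) and 3(b), the numbers $\mu_{S\cup S'}(u)$ with $u\in S$ total at most $1/2$. Also $\mu_{S\cup\{v\}}(v)\ge\mu_{S\cup S'}(v)$ for $v\in S'\setminus S$. Lemma 3(c) and Cauchy–Schwarz now give a node $v\in S'\setminus S$ with
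$$t_{S\cup\{v\}}(v)\ge\frac n{4|S'|\operatorname{vol}(S')}\gtrsim\frac\Delta k .$$

Suppose $u\in S$ and $d_u$ is at most a sufficiently small multiple of $\Delta$. Lemma 3(b),(c) gives $t_{S\cup\{v\}}(u)\lesssim d_u/k+1$. Exchanging $u$ for $v$ would lower $F$ by $\gtrsim\Delta/k$, which is impossible. So all degrees in $S$ are $\gtrsim\Delta\ge n^{1/3}$, and $S\cup S_k^\circ\subseteq H^+$.

Now take $u,v$ as in the statement, and apply Lemma 6 to $B=S\cup\{v\}$. Here $n/\Lambda^2\asymp1/k$. If $b_v\ge b_u$, then
$$\frac1\gamma\ge t_B(v)-t_B(u)\ge\frac n{\Lambda^2}(b_v-b_u)-\frac1\gamma .$$
In every case, then, $b_v-b_u\le O(k)$. Since $w_v\ge w_u\gtrsim\Delta$, estimate (7) gives (8). $\blacksquare$

### A. Fewer Than $n^{1/5}$ Leaders

**Theorem 8.** Fix $m\ge2$ and $\varepsilon,\kappa>0$. Let $k=k(n)$ be deterministic, with $1\le k\le n^{1/5-\varepsilon}$. With probability tending to one, $G_n$ has a unique hub set of size $k$. This set is the unique minimizer of $R_{NF}$, the unique minimizer of $R_{NC}$, and the unique maximizer of $\lambda$.

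*Proof.* We show that eventually, for every $k\le n^{1/5-\varepsilon}$ satisfying (1), all conclusions hold with the set $S^\circ=S_k^\circ$. Lemma 1(c) then proves the theorem.

In this range $\Delta^{-1/2}\le n^{-1/5}$ and $k/\Delta\le n^{-1/5}$. By (1) and (7), $S^\circ$ is the unique hub set, and it consists of the $k$ nodes with largest $c_s$. The right side of (8) is $\tilde O(n^{-1/5})=o(\delta)$, whereas (1) makes the left side at least $\delta$. Hence $S^\circ$ is the only optimum for $R_{NF}$ and for $\lambda$.

*Noise-corrupted leaders.* By Thomson's principle, $\bar r(v,\bar s)$ is the minimum of
$$(e_v-\pi)^{\mathsf T}\Gamma(e_v-\pi)+\|\pi\|^2/\kappa$$
over vectors $\pi$ supported on $S$ with sum one. Put
$$K=\Gamma_{SS}+I/\kappa,\quad\Lambda(S)=\mathbf 1^{\mathsf T}K^{-1}\mathbf 1,\quad\pi_0=K^{-1}\mathbf 1/\Lambda(S),\quad P=K^{-1}-\Lambda(S)\pi_0\pi_0^{\mathsf T}.$$
The minimizer is $\pi_0+P\,\Gamma(S,v)$. It is nonnegative, because it lists the currents into $\bar s$. Its average over $v$ is $\pi_0$, so $\pi_0$ is a probability vector.

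Summing the minima over $v$ and using $0\preceq P\preceq\kappa I$, we get
$$2R_{NC}(S)=\operatorname{tr}\Gamma+\frac n{\Lambda(S)}-\operatorname{tr}\big(P\,(\Gamma^2)_{SS}\big)=\operatorname{tr}\Gamma+\frac n{\Lambda(S)}-O(\vartheta(S)).\tag{9}$$
Here
$$c'_s=\frac1{1/c_s+1/\kappa},\qquad\vartheta(S)=\sum_{s\in S}(\kappa-c'_s)\asymp\sum_{s\in S}\frac1{d_s}.$$
By (4), every entry of $\Gamma$ is at least $-\tilde O(1/n)$. Thus, for every $S$ of size $k$,
$$\frac1{\Lambda(S)}=\pi_0^{\mathsf T}K\pi_0\ge\frac1{k\kappa-\vartheta(S)}-\tilde O(1/n).\tag{10}$$

Suppose all degrees in a set $B$ are $\gtrsim\Delta$. By Proposition 5(b), the off-diagonal absolute row sums of $\Gamma_{BB}$ are $\tilde O(\eta/\Delta)$. Define $a_s$ and $b_s$ as in Lemma 6, now from $M=(\Gamma_{BB}+I/\kappa)^{-1}$. Both equal $c'_s+\tilde O(\eta/\Delta)$. Block inversion gives $\Lambda(B\setminus\{s\})=\Lambda(B)-b_s$.

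Let $S$ minimize $R_{NC}$. Apply the last estimates to $B=S^\circ$, and compare $S$ with $S^\circ$ using (9) and (10). Since $\vartheta(S^\circ)=O(k/\Delta)$ and $n/k^2\to\infty$,
$$0\le\vartheta(S)-\vartheta(S^\circ)=\tilde O(k\eta/\Delta+k^2/n)=o(1/\Delta).$$
As $S^\circ$ has the $k$ largest $c_s$, it follows that all degrees in $S$ are $\gtrsim\Delta$.

If $S\ne S^\circ$, take $u\in S\setminus S^\circ$, $v\in S^\circ\setminus S$, and $B=S\cup\{v\}$. By (1) and (7), $b_v-b_u\gtrsim\delta/\Delta$. The exchange lowers $n/\Lambda(S)$ by $\gtrsim n\delta/(k^2\Delta)$, while the last term of (9) is $O(k/\Delta)$ for both sets. Since $n\delta/k^3\to\infty$, this contradicts optimality. $\blacksquare$

### B. Between $n^{1/5}$ and $n^{1/3}$ Noise-Free Leaders

**Theorem 9.** Fix $m\ge2$ and $\varepsilon>0$. Almost surely, for all large $n$ and all $k$ with $n^{1/5+\varepsilon}\le k\le n^{1/3-\varepsilon}$:

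1. Every minimizer of $R_{NF}$ differs from every hub set in $o(k)$ nodes, uniformly in $k$.
2. No hub set minimizes $R_{NF}$.

*Proof.* By (8), every node in the symmetric difference of an optimal set and $S_k^\circ$ has weight $(1+o(1))\phi_{(k)}$. By (7), the same holds for a hub set. Lemma 1(a) shows that only $o(k)$ nodes have such weights. This proves part 1.

For part 2, we find two nodes whose degrees and conductances are in opposite order. In this range $\eta\sqrt\Delta\lesssim n^{-\varepsilon/4}$. So for $w_s\asymp\Delta$, the errors in Proposition 5(a) are $o(\sqrt\Delta)$.

Condition on $\mathcal F$ and put $w^\circ=\sigma\phi_{(k)}/W_N$. Fix an integer $x\in[0.9w^\circ,1.1w^\circ]$. Since $k/\sqrt\Delta\ge n^{5\varepsilon/4}$, Lemma 1(b) supplies $\lceil\log^2n\rceil$ nodes $s\in H^+$ with $|w_s-x|\le\sqrt\Delta$. Reveal their sets $I_s$ one at a time.

Except with probability $n^{-\omega(1)}$, the earlier sets use only $\tilde O(\Delta)$ entries. Each remaining entry then joins the next set independently, with probability $(w_s/\sigma)(1+\tilde O(\Delta/\sigma))$. Since $\tilde O(\Delta^2/\sigma)=o(\sqrt\Delta)$, the vector $\sum_{e\in I_s}(1,\xi_e)$ has conditional mean $(x,\bar\xi x)+O(\sqrt\Delta)$.

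The summands of this vector are bounded. By Proposition 5(c), both eigenvalues of its covariance matrix are $\Theta(\Delta)$. The two-dimensional central limit theorem therefore gives each of the following events conditional probability bounded away from zero:
$$|I_s|\ge x+\sqrt\Delta\quad\text{and}\quad\sum_{e\in I_s}\xi_e\le\bar\xi x-\sqrt\Delta;$$
$$|I_s|\le x-\sqrt\Delta\quad\text{and}\quad\sum_{e\in I_s}\xi_e\ge\bar\xi x+\sqrt\Delta.$$
With probability $1-n^{-\omega(1)}$, the first occurs for some node $u$ and the second for some node $v$. By a union bound, this eventually holds for all $k$ and $x$.

Take $x$ to be the $k$th largest degree, which is $(1+o(1))w^\circ$. Then $d_u>x>d_v$, so every hub set $S$ contains $u$ and omits $v$. For $B=S\cup\{v\}$, Proposition 5(a) gives $b_v-b_u\ge\sqrt\Delta$. By Lemma 6 and (7), for some constant $c>0$,
$$t_B(v)-t_B(u)\ge c\sqrt\Delta/k-\tilde O(\Delta^{-1/2})-O(1/k).$$
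This is positive because $\Delta/k\ge n^{3\varepsilon/2}$. Hence $S$ is not optimal. $\blacksquare$

### C. More Than $n^{1/3}$ Noise-Free Leaders

**Theorem 10.** Fix $m\ge2$ and $\varepsilon>0$. Almost surely, for all large $n$ and all $k\le n^{1-\varepsilon}$, every minimizer of $R_{NF}$ contains at most $n^{1/3+\varepsilon}$ nodes of degree at least $n^\varepsilon$. Consequently, uniformly for $n^{1/3+\varepsilon}\le k\le n^{1-\varepsilon}$, every minimizer shares only $o(k)$ nodes with every hub set.

*Proof.* The second claim follows from the first, applied with $\varepsilon/3$, and Lemma 1(d). For the first, take $\beta=1-\varepsilon/4$, so that $\eta\asymp n^{-\varepsilon/12}$.

*Step 1: many nodes of moderate degree have large $\rho_v$.* By Lemma 1(a) and the law of large numbers, $\Theta(N)$ nodes $v\in[N/2,N]$ satisfy $N^{-1/2}\le\phi_v\le2N^{-1/2}$. For these nodes $w_v\asymp n^{\varepsilon/8}$.

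Given $\mathcal F$, the sum $\sum_{e\in I_v}(\zeta_e-\bar\rho\xi_e)$ has mean zero and variance $\gtrsim w_v$. Its independent summands have size $\tilde O(1)$. By the Berry–Esseen theorem, it exceeds a small multiple of $\sqrt{w_v}$ with probability at least $1/4$. Call $v$ *good* when it does.

Changing one head changes the number of good nodes by at most two. By bounded differences, eventually there are $\Theta(N)$ good nodes. Proposition 5(a) shows that each satisfies
$$\rho_v-\bar\rho\gtrsim n^{-\varepsilon/16}.\tag{11}$$

*Step 2: some good node is far from the leaders.* Suppose an optimal set $S$ violates the claim. Counting jumps into $S$ gives
$$\sum_v\mathbf P_v(\tau_S\le T)\le k+T\operatorname{vol}(S)=\tilde O(n^{1-\varepsilon/2})=o(\eta N).$$
So some good node $v$ has $\mathbf P_v(\tau_S\le T)\le\eta$. In particular, $v\notin S$.

Put $B=S\cup\{v\}$ and $p_t^S=e^{-tL_{-S}}$. By (3),
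$$t_B(v)=\frac{L_{-S}^{-2}(v,v)}{L_{-S}^{-1}(v,v)}=\frac{\int_0^\infty t\,p_t^S(v,v)\,dt}{\int_0^\infty p_t^S(v,v)\,dt}\ge\frac{\int_0^Tt\,p_t^S(v,v)\,dt}{\int_0^Tp_t^S(v,v)\,dt}.$$
We have $p_t^S\le p_t$ entrywise. The strong Markov property gives
$$\int_0^T(p_t-p_t^S)(v,v)\,dt\le\eta\int_0^Tp_t(v,v)\,dt.$$
With (4), these bounds yield
$$t_B(v)\ge\rho_v-\tilde O(\eta).\tag{12}$$

*Step 3: some hub is cheaper to remove.* Compare $S$ with a set obtained by exchanging in the $\lceil n^{1/3}\rceil$ nodes of highest degree. Lemma 3(a),(b) gives $1/\lambda(S)\lesssim n^{1/3}$, and hence $\operatorname{vol}(S)\gtrsim n^{2/3}$.

Among the leaders of degree at least $n^\varepsilon$, let $u$ have the smallest degree. There are more than $n^{1/3+\varepsilon}$ such leaders, so $d_u\lesssim n^{1/3-\varepsilon/2}$. Also $\mu=\mu_B(u)\lesssim d_un^{-2/3}$.

By the Markov property at time $T$ and (5), the function $h$ associated with $u$ satisfies
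$$0\le h(z)\le\mathbf P_z(\tau_u\le T)+2\mu=c_u\Gamma(z,u)+O(d_un^{-2/3}).$$
Therefore $\|h\|\le\sqrt{c_u\rho_u}+O(d_un^{-1/6})$. Since $h^{\mathsf T}Lh\ge(1-\mu)^2c_u$,
$$t_B(u)\le\rho_u+O(n^{-\varepsilon/4})=\bar\rho+\tilde O(\eta).$$
The last equality is (7), which applies because $d_u\ge n^\varepsilon$.

Together with (11) and (12), this gives $t_B(v)>t_B(u)$, contradicting optimality. $\blacksquare$

## V. Comparison to Coherence in Leader-Free Networks

Without leaders, coherence is the total steady-state variance about the network average, $R_0=\frac12\operatorname{tr}\Gamma$. Here $R_0=\Theta(n)$, since $\Gamma(v,v)\asymp1/d_v$ and the average degree is at most $2m$. A single noise-free leader never improves on $R_0$ [1], [2]. Let $R_k^\star$ be the minimum of $R_{NF}$ over sets of size $k$.

**Theorem 11.** Fix $m\ge2$. Almost surely there are $C_1,C_2>0$ such that, for all large $n$,
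$$R_k^\star-R_0\asymp\sqrt{n/k}\quad\text{for }1\le k\le C_1n^{1/3},$$
$$R_0-R_k^\star\asymp k\quad\text{for }C_2n^{1/3}\le k\le n/2.$$
Thus the least $k$ with $R_k^\star\le R_0$ is $\Theta(n^{1/3})$.

*Proof.* By Lemma 3(a), every set of size $k$ satisfies
$$1/\lambda(S)-k/\gamma\le F(S)-\operatorname{tr}\Gamma\le1/\lambda(S).$$
For $k=O(n^{1/3})$, Lemmas 1(d) and 3(b) show that the minimum of $1/\lambda(S)$ is $\Theta(\sqrt{n/k})$. This proves the first claim. The displayed inequality also gives $R_0-R_k^\star\lesssim k$ for every $k$.

For the reverse bound, start with a hub set of size $\lceil n^{1/3}\rceil$, for which $F-\operatorname{tr}\Gamma\le O(n^{1/3})$. At least $n/2$ nodes have degree at most $4m$. By Lemma 3(c), adding each of them lowers $F$ by at least $1/(4m)$. $\blacksquare$

## VI. Optimal Leaders in a Growing Network

The growth rule proposed in [1] places new nodes deliberately, in order to protect two given leaders. Under preferential attachment, the optimal leaders stabilize without any such intervention.

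**Theorem 12.** Fix $m\ge2$ and $\kappa>0$. Almost surely there is a sequence of distinct nodes $v_1,v_2,\dots$ with the following property. For every $k$ there is a finite $n_k$ such that, for all $n\ge n_k$, the set $\{v_1,\dots,v_k\}$ is the unique hub set of size $k$ in $G_n$. It is also the unique optimal set of size $k$ for each of $R_{NF}$, $R_{NC}$, and $\lambda$.

*Proof.* List the nodes by decreasing weight. The weights are distinct and do not depend on $n$, while $\delta\to0$. So for each fixed $k$, condition (1) holds for all large $n$. The claim follows from the statement established in the proof of Theorem 8. $\blacksquare$

## VII. Conclusion

In Barabási–Albert networks with $m\ge2$, degree ranking solves all three selection problems exactly, with high probability, for $k\le n^{1/5-\varepsilon}$. For each fixed $k$, the solution is eventually permanent. For noise-free coherence the exponent $1/5$ is sharp, and beyond the exponent $1/3$, up to $k=n^{1-\varepsilon}$, most optimal leaders lie outside the hub set.

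We have not treated $m=1$, the critical windows around the two thresholds, or the structure of optimal sets for $k$ of order $n$. The noise-corrupted problem above $n^{1/5}$ also remains open.

## Appendix A: Proof of Lemma 1

(a) The weights are distinct because their finite-dimensional laws have densities. We have $\phi_v=\chi_v/(W_v+W_{v-1})$, $W_v\sim\sqrt{mv}$, and $\chi_v=O(\log(v+1))$.

The number of $v$ with $\chi_v^2/(4mv)>1/i$ is a sum of independent indicators, with mean asymptotic to $i\,\mathbf E\chi_1^2/(4m)$. By Chernoff's bound and Borel–Cantelli, it is almost surely asymptotic to this mean. Inverting gives the claim on $\phi_{(k)}$.

(b) Let $k\le v\le2k$, and condition on $\chi_1,\dots,\chi_{v-1}$. Provided $W_{v-1}^2\in[mk/2,3mk]$, the density of $\phi_v=\sqrt{W_{v-1}^2+\chi_v}-W_{v-1}$ is $\gtrsim\sqrt k$ on $[C_m/3,\,3C_m]\,k^{-1/2}$. The proviso fails with exponentially small probability.

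Cover this range by a grid of intervals of length $k^{-3/2+\varepsilon}/2$. Each trial lands in a given grid interval with conditional probability $\gtrsim k^{-1+\varepsilon}$. Comparison with a binomial variable, a union bound, and Borel–Cantelli finish the proof.

(c) Let $J=\lceil n^{1/5-3\varepsilon/4}\rceil$. By (a), eventually the $k+1$ largest weights are among $\phi_1,\dots,\phi_J$. Their joint density is proportional to
$$e^{-W_J^2}\prod_{v\le J}W_v\big(\phi_v(W_v+W_{v-1})\big)^{m-1},$$
and the product is increasing in each coordinate.

Let $\mathcal E$ be the event that $W_J^2\le2mJ$ and that the ratio of the $k$th and $(k+1)$st largest coordinates is below $e^\delta$. For each integer $0\le i\le1/(\delta J)$, multiply the $k$ largest coordinates by $e^{i\delta}$.

This map is injective and has Jacobian at least one. On $\mathcal E$ it increases $W_J^2$ by $O(1)$, so it lowers the density by at most a constant factor. The images of $\mathcal E$ for different $i$ are disjoint. Hence $\mathbf P(\mathcal E)=O(\delta J)=o(1)$. Since $\mathbf P(W_J^2>2mJ)\to0$, the claim follows.

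(d) Given $Y$, the number of edges from later nodes to $v$ is a sum of independent indicators. Its mean is $\phi_v\sum_{mv<j\le mn}Y_j^{-1/2}$. This is $O(\phi_v\sqrt n)$ always, and $\Theta(\phi_v\sqrt n)$ for $v\le n/2$. By (a), the nodes of $S_k^\circ$ have indices $\tilde O(k)$. Apply Bernstein's inequality. $\blacksquare$

## Appendix B: Proof of Lemma 2

We follow the counting argument of [20], with a summable error bound. Fix a set $S$ of $s\le n/2$ nodes, and prescribe the indices of the $z\le\alpha s$ edges that cross its boundary. This determines the numbers $a$ and $b$ of edges inside $S$ and inside its complement, and $ms-z\le a\le ms$.

Suppose the three counts so far are $a',b',z'$. An edge with tail in $S$ stays in $S$ with probability
$$\frac{2a'+z'+1}{2(a'+b'+z')+1}\le\frac{a'+z+1}{a'+b'+z+1}.$$
The symmetric bound holds for the complement. Multiplying over the noncrossing edges, the prescribed pattern has probability at most $\binom{a+z}z/\binom{mn}a$.

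Put $Z=\sum_{i\le\alpha s}\binom{mn}i\le(emn/(\alpha s))^{\alpha s}$. There are at most $Z$ patterns, and
$$\binom{a+z}z\le Z,\qquad Z\binom{mn}a\ge\binom{mn}{ms}\ge\binom ns^2.$$
For small $\alpha=\alpha(m)\in(0,1)$ we have $Z\le(n/s)^{s/12}$. So the probability that some $s$-set has at most $\alpha s$ boundary edges is at most
$$Z^3\Big/\binom ns\le(s/n)^{3s/4}.$$
The sum over $2\le s\le n/2$ is $O(n^{-3/2})$, which is summable in $n$.

For $s=1$, all edges with tail $v$ are loops with probability $O(v^{-2})$. Only finitely many nodes have this property. Each of them later receives an edge, since $\sum_jY_j^{-1/2}=\infty$.

Eventually, then, $|\partial S|\ge\alpha|S|$ whenever $|S|\le n/2$. Since $\operatorname{vol}(S)\le2m|S|+|\partial S|$, we also have $|\partial S|\gtrsim\operatorname{vol}(S)$.

Let $g_0$ be a median of $g$. Cheeger's inequality, applied to the positive and negative parts of $g-g_0$, gives
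$$\sum_vd_v(g(v)-g_0)^2\lesssim g^{\mathsf T}Lg.$$
If $g\perp\mathbf 1$, then $ng_0^2\le\sum_v(g(v)-g_0)^2$. As $d_v\ge1$ and $\sum_vd_v\le2mn$, inequality (2) follows. $\blacksquare$

## Appendix C: Proof of Proposition 5

Let $q_e$ be the probability that the walk from $z_e$ first reaches $H$ by time $T$, through an entry other than $e$. The main task is to prove
$$\sum_eq_e=\tilde O(\eta\sigma).\tag{13}$$

Let $A=L_{-H}+I/T$, and let $x(z)$ count the entries with tail $z$. Put $f=A^{-1}x$. This is the probability of reaching $H$ for a walk killed at rate $1/T$, so $0\le f\le1$. Such a walk from $z$ exits through $e'$ with probability $A^{-1}(z,z_{e'})$. Hence $\sum_eq_e\le3Q$, where
$$Q=\sum_{e\ne e'}A^{-1}(z_e,z_{e'})=x^{\mathsf T}A^{-1}x-\operatorname{tr}\big(\operatorname{diag}(x)A^{-1}\big).$$

*Step 1: removing one edge.* Fix an edge $e$ with tail $z>N$. Define $A_0$ and $f_0$ in the graph without $e$. They are independent of the head of $e$. If $e$ is an entry, then $A^{-1}\le A_0^{-1}$ entrywise, so
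$$\sum_{e'\ne e}A^{-1}(z,z_{e'})\le f_0(z).$$

We claim that $f_0(z)\le(1+T)f(z)$, whatever the head of $e$ is. If $e$ is an entry or a loop, then $f\ge f_0$. If its head is another node $y\notin H$, then
$$f_0(z)=f(z)+\big(A_0^{-1}(z,z)-A_0^{-1}(z,y)\big)\big(f(z)-f(y)\big).$$
The first factor lies in $[0,T]$ by the maximum principle, which proves the claim.

Edge $e$ is an entry with probability $O(\sqrt{N/z})$. Therefore
$$\mathbf EQ\lesssim T\sqrt N\;\mathbf E\sum_{z>N}z^{-1/2}f(z).\tag{14}$$

*Step 2: the expectation.* Summing the equations $Af=x$ gives $\sum_zf(z)\le T\sigma$. Also $\mathbf E\sigma\asymp n\eta^{3/2}$. So the nodes $z>n\eta$ contribute $\tilde O(\eta\sqrt n)$ to the expected sum in (14).

For the remaining nodes, let $i_z$ count the edges from later nodes to $z$. On each such edge $(y,z)$,
$$f(z)^2\le2f(y)^2+2(f(y)-f(z))^2.$$
Each node is the tail of $m$ edges, and $f^{\mathsf T}Af=x^{\mathsf T}f\le\sigma$. It follows that
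$$\sum_{z>N}(1+i_z)f(z)^2\lesssim T\sigma.$$

Since $i_z$ is a sum of independent indicators, for $z\le n\eta$ we have
$$\mathbf E\frac1{1+i_z}=\int_0^1\mathbf E\,t^{i_z}\,dt\le\frac1{\mathbf Ei_z}\lesssim\frac{\sqrt{z/n}}{\chi_z}.$$
Because $m\ge2$, the variable $1/\chi_z$ has finite mean. The law of large numbers and partial summation give
$$\sum_{z\le n\eta}\mathbf E\frac1{z(1+i_z)}\lesssim\sqrt\eta.$$
By Cauchy–Schwarz, these nodes contribute $\lesssim\eta^{1/4}\sqrt{T\,\mathbf E\sigma}=\tilde O(\eta\sqrt n)$ as well. Thus $\mathbf EQ=\tilde O(\eta\sqrt{nN})$.

*Step 3: concentration.* Adding an edge replaces $A$ by $A+bb^{\mathsf T}$, where $b=e_z-e_y$ or $b=e_z$. With $x$ held fixed, the two terms of $Q$ decrease by
$$\frac{(b^{\mathsf T}f)^2}{1+b^{\mathsf T}A^{-1}b}\qquad\text{and}\qquad\frac{b^{\mathsf T}A^{-1}\operatorname{diag}(x)A^{-1}b}{1+b^{\mathsf T}A^{-1}b}.$$
Both are at most one, since $0\le f\le1$ and $\operatorname{diag}(x)\preceq A$. A new entry also creates new pairs, whose total contribution is at most two.

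Changing one head therefore changes $Q$ by $O(1)$. By bounded differences, eventually $Q\le\mathbf EQ+\sqrt n\log n$. Finally, $\eta\sigma\asymp n^{1/6}N^{5/6}\ge\sqrt n$ because $\beta\ge2/5$. This proves (13).

*Part (a).* Let $s\in H^+$, so that $w_s\gtrsim\eta^{-3/2}$. The number of edges at $s$ that are not entries is $\tilde O(\phi_s\sqrt N)=\tilde O(\eta w_s)$. The $q_e$ are determined by $\mathcal F$, so (13) and Bernstein's inequality give
$$\sum_{e\in I_s}q_e=\tilde O(\eta w_s).\tag{15}$$
For $e\in I_s$, the event $\{\tau_s\le T\}$ contains $\mathcal A_e$, and their difference has probability at most $q_e$. On $\mathcal A_e$ we have $\tau_s=\tau_H$. Substituting in (6) proves (a).

*Part (b).* Start the walk at $s\in H^+$. By (4), its expected time at $s$ during $[0,T]$ is $O(1/d_s)$. To reach $H\setminus\{s\}$ by time $T$, it must leave $s$ along a non-entry edge, or begin an excursion counted in (15). Hence
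$$\mathbf P_s(\tau_{H\setminus\{s\}}\le T)=\tilde O(\eta).$$

Let $U$ be the maximum over $s\in H^+$ of $\sum_{s'\in H^+}c_{s'}\int_0^Tp_t(s,s')\,dt$. The term $s'=s$ is $O(1)$. By the strong Markov property, the other terms total $\tilde O(\eta)U$. Thus $U=O(1)$, and the other terms total $\tilde O(\eta)$.

Inserting a factor $t$ in the integrals costs at most $T$. Now apply (4), whose errors total $\tilde O(\operatorname{vol}(H^+)/n)=\tilde O(\eta)$.

*Part (c).* Fix an integer $i\ge0$. A positive fraction of the nodes $z\in[n/4,n/2]$ have $\chi_z\in[1,2]$. For each of them, $i_z$ is a sum of independent indicators of probability $O(1/n)$, with mean $\Theta(1)$. So $\mathbf P(i_z=i)\gtrsim1$, independently of the edges with tail $z$.

The expected number of entries whose tail has $i_z=i$ is therefore $\gtrsim\sqrt{nN}$. Changing one head changes this number by $O(1)$. Eventually, then, such entries form a positive fraction of all entries, with the fraction depending on $i$.

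For $i=0$, the tail has degree at most $m$. Considering only the first jump gives $\xi_e\le1-1/(2m)$ and $\zeta_e\ge1/(2m^2)$. In particular, $\bar\rho\ge\bar\zeta\gtrsim1$.

For $i\ge1$, the walk crosses $e$ at rate one while it is at $z_e$. So (4) gives
$$1-\xi_e\le\frac1{\gamma i}+o(1),\qquad\zeta_e\le\frac1{\gamma^2i}+o(1).$$
Fix $i$ large. A positive fraction of the entries then have $\xi_e\ge1-1/(4m)$ and $\zeta_e-\bar\rho\xi_e\le-\bar\rho/2$. Together with the case $i=0$, this bounds $\bar\xi$ and the variance of $\xi_e$ from below. Since $\zeta_e-\bar\rho\xi_e$ has average zero, it also bounds the second variance. $\blacksquare$
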